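\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short discrete-time proof of convergence of the Distributed Gradient Projection algorithm for demand-side contingency service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Distributed Gradient Projection (DGP) algorithm of Brooks and Barooah, by which flexible loads share a change in generation using noisy estimates of the power imbalance and the marginal disutilities of their neighbors. Their main theorem says that, for convex disutilities, the iterates converge almost surely to an optimal allocation if all optimal allocations are strictly feasible. We give a short proof that stays in discrete time. One inequality for a convex function shows that some limit point of the iterates is optimal. One inequality for a quadratic function shows that the iterates cannot escape from that point. The proof needs only elementary convexity and the martingale convergence theorem, and no projected differential equation or invariance argument. It yields convergence to a single optimal point even when there are many, whereas the original argument addresses convergence to the optimal set.
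\end{abstract}

\section{Introduction}\label{sec:intro}
When a power grid suddenly loses generation, flexible loads can help to restore the balance by changing their consumption. Each load can estimate the imbalance from the grid frequency, so no central coordinator is needed. Changing consumption has a cost for the consumer, and Zhao, Topcu, and Low~\cite{ZTL} posed the problem of removing the imbalance at the least total disutility. Their dual method requires strictly convex disutilities.

Brooks and Barooah introduced the Distributed Gradient Projection (DGP) algorithm, which also admits disutilities with flat parts. They analyzed it without consumption limits in~\cite{BB16} and with them in~\cite{BB17}. The limits are enforced by a projection, and this is the source of the difficulty: once a load saturates, the exchange between neighbors no longer conserves total consumption. Cherukuri and Cort\'es~\cite{CC} treat closely related noise-free dynamics in continuous time. They enforce the limits by a penalty, so the difficulty does not arise there.

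The only proof known to us of the main theorem of~\cite{BB17} is the original one. It passes to a discontinuous o.d.e.\ by a theorem of Kushner and Yin~\cite[Ch.~5, Thm.~2.1]{KY}. (That theorem is itself delicate; Borowski and Miasojedow~\cite{BM} report a gap in its proof and fill it for boxes.) Well-posedness of the o.d.e.\ is taken from the theory of projected dynamical systems~\cite{NZ}. The imbalance is then shown to vanish by tracking several time-varying classes of loads. Last, the $\omega$-limit set is located by an invariance argument that follows the smallest gradient through the network.

This paper replaces those four stages with two algebraic inequalities applied directly to the iterates. The first produces one optimal limit point. Near that point the projection is inactive, and the second inequality keeps the iterates there. The same argument shows that the iterates have a limit. This is part of the theorem as stated in~\cite{BB17}, but it does not follow from locating the limit set inside the optimal set, which can be a continuum when the disutilities have flat parts.

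Several ingredients are borrowed. The nonsmooth part of our function $W$ adapts the function in the proof of Lemma~1 of~\cite{BB17}, an $\ell_1$ distance plus the absolute imbalance. We measure the distance from a single solution and add the total disutility, which serves as a Lyapunov function in~\cite{CC}. Absorbing the tail of the noise series into the state is a standard device; see~\cite{KY} and, in combination with a convex function, \cite[Lemma~4.1]{Rus}. Norms defined by the inverse of a Laplacian plus a rank-one matrix are used for resource allocation in~\cite{NNG}. Deducing convergence from recurrence and local stability goes back at least to Kushner and Clark~\cite{KC}, and our last step is a local version of the usual quasi-Fej\'er argument (see~\cite{CP}). Our contribution is the pair of inequalities that lets these devices give a complete elementary proof.

Sections~\ref{sec:problem} and~\ref{sec:dgp} recall the problem and the algorithm. Section~\ref{sec:conv} states the theorem and derives it from two lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} contains closing remarks.

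\section{Problem Formulation}\label{sec:problem}
Generation departs from its nominal value by $\bar g$. In response, load $i\in\{1,\dots,n\}$ changes its consumption by $x_i\in\Omega_i=[\underline{x}_i,\bar x_i]$ and suffers the disutility $f_i(x_i)$. Write $\Omega=\prod_i\Omega_i$ and $f(x)=\sum_i f_i(x_i)$, and let $\one$ be the all-ones vector. The loads seek to solve
\begin{equation}\label{eq:problem}
\min_{x\in\Omega} f(x)\quad\text{subject to}\quad \one^Tx=\bar g .
\end{equation}
A solution is \emph{strictly feasible} if it lies in the interior $\Omega^o$ of $\Omega$.

The loads communicate over an undirected graph $\G$ with edge set $\mathcal{E}$, in which $\N_i$ is the set of neighbors of $i$. Its Laplacian is the symmetric matrix $L$ given by
\begin{equation}\label{eq:L}
v^TLw=\sum_{\{i,j\}\in\mathcal{E}}(v_i-v_j)(w_i-w_j).
\end{equation}
Thus $L$ is positive semidefinite and $L\one=0$. If $\G$ is connected, $v^TLv=0$ only when $v$ is a multiple of $\one$. Gradients are column vectors, and $\|\cdot\|$ is the Euclidean norm.

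\section{Distributed Gradient Projection (DGP) Algorithm}\label{sec:dgp}
At time $k$ the imbalance is $u[k]=\bar g-\one^Tx[k]$. From its frequency measurements, load $i$ forms an estimate $\hat u_i[k]=u[k]+\epsilon_i[k]$. With step sizes $\alpha[k]$ and $\gamma[k]$, it then computes~\cite{BB17}
\begin{align*}
\Delta x_i[k]&=\sum_{j\in\N_i}\big(f_j'(x_j[k])-f_i'(x_i[k])\big),\\
x_i[k+1]&=P_{\Omega_i}\big[x_i[k]+\alpha[k]\Delta x_i[k]+\gamma[k]\hat u_i[k]\big],
\end{align*}
where $P$ denotes nearest-point projection. Since $x[1]\in\Omega$ in any case, we may suppose that $x[0]\in\Omega$. Let $\F[k]$ be a filtration such that $x[0]$ and $\epsilon[0],\dots,\epsilon[k-1]$, and hence $x[k]$, are $\F[k]$-measurable.

\section{Convergence analysis}\label{sec:conv}
The hypotheses fall into the same three groups as in~\cite{BB17}.

\begin{assumption}[Disutility]\label{as:f}
Every $f_i:\R\to\R$ is convex and differentiable, and $f_i'$ is Lipschitz. We let $\ell>0$ be a common Lipschitz constant.
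\end{assumption}

\begin{assumption}[Geometry]\label{as:geom}
The box $\Omega$ is compact, $\G$ is connected, $\bar g$ is constant, and Problem~\eqref{eq:problem} is feasible.
\end{assumption}

\begin{assumption}[Step sizes and noise]\label{as:tech}
The step sizes satisfy $\alpha[k]=c\gamma[k]\ge0$ with $c>0$, $\sum_k\gamma[k]=\infty$, and $\sum_k\gamma[k]^2<\infty$. The errors satisfy $\E[\epsilon[k]\mid\F[k]]=0$ and
\begin{equation}\label{eq:moment}
\sum_k\gamma[k]^2\,\E\big[\|\epsilon[k]\|^2\mid\F[k]\big]<\infty\quad\text{a.s.}
\end{equation}
\end{assumption}

In~\cite{BB17} each $f_i$ is also coercive and minimal at $0$, which we do not need. Feasibility is implicit there. Condition~\eqref{eq:moment} makes explicit the second-moment bound that accompanies the martingale-difference hypothesis of~\cite{BB17}. It holds if the conditional second moments are a.s.\ bounded, as they are by Proposition~1 of that paper. It also holds if $\sup_k\E\|\epsilon[k]\|^2<\infty$, as required by the theorem of~\cite{KY} used there. The comment below shows that some such bound is necessary.

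\begin{theorem}[{\cite[Theorem~1]{BB17}}]\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:tech}, suppose that every solution of Problem~\eqref{eq:problem} is strictly feasible. Then, almost surely, $\lim_{k\to\infty}x[k]$ exists and solves Problem~\eqref{eq:problem}.
\end{theorem}

Probability enters only through the following classical fact.

\begin{proposition}[{see \cite[Ch.~12]{Wil}}]\label{prop:mart}
Let $\xi[k]$ be real and $\F[k+1]$-measurable, with $\E[\xi[k]\mid\F[k]]=0$ and $\sum_k\E[\xi[k]^2\mid\F[k]]<\infty$ a.s. Then $\sum_k\xi[k]$ and $\sum_k\xi[k]^2$ converge a.s.
\end{proposition}

(Stop both sums just before the sum of conditional variances exceeds $N$. The first becomes an $L^2$-bounded martingale, and the second has mean at most $N$. Then let $N\to\infty$.)

\smallskip
\noindent\textbf{Normalization:}
By compactness there is a solution $x^*$. It is interior, so $\nabla f(x^*)=\lambda\one$ for some $\lambda$. Move the origin to $x^*$ and replace $f_i$ by $t\mapsto f_i(x_i^*+t)-f_i(x_i^*)-\lambda t$. The algorithm sees only differences of derivatives, and the objective changes by a constant on the feasible set, so the iterates and the solutions are merely translated. We may therefore assume that
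\begin{equation}\label{eq:normal}
0\in\Omega^o,\quad \bar g=0,\quad f(0)=0,\quad \nabla f(0)=0 .
\end{equation}
By convexity, $f\ge0$ on $\R^n$ and $tf_i'(t)\ge0$ for all $t$. The algorithm now reads
\begin{align*}
x[k+1]&=P_\Omega\big[x[k]+d[k]\big],\\
d[k]&:=\gamma[k]\big(h(x[k])+\epsilon[k]\big),\\
h(x)&:=-cL\nabla f(x)-(\one^Tx)\one .
\end{align*}

Since $x[k]$ is bounded and $\F[k]$-measurable, Proposition~\ref{prop:mart}, applied entry by entry, shows that the series
\begin{equation}\label{eq:series}
\sum_k\gamma[k]\epsilon[k],\ \ \sum_k\gamma[k]x[k]\epsilon[k]^T,\ \ \sum_k\|\gamma[k]\epsilon[k]\|^2
\end{equation}
converge a.s. \emph{We fix a sample path on which they converge; the rest of the proof is deterministic.} As $h$ is bounded on $\Omega$, we have $\sum_k\|d[k]\|^2<\infty$, and in particular $d[k]\to0$.

The first lemma deals with the projection. The second supplies a norm in which the drift $h$ never points away from a solution.

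\begin{lemma}\label{lem:visit}
Some subsequence of $x[k]$ converges to a solution of Problem~\eqref{eq:problem}.
\end{lemma}

\begin{lemma}\label{lem:metric}
There is a symmetric positive definite matrix $M$ such that $(x-z)^TMh(x)\le0$ for every $x\in\R^n$ and every solution $z$.
\end{lemma}

\smallskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Let $z$ be the solution given by Lemma~\ref{lem:visit}, and put $Q(x)=(x-z)^TM(x-z)$. Expanding the square and using Lemma~\ref{lem:metric}, we get
\begin{equation}\label{eq:Q}
Q(x[k]+d[k])\le Q(x[k])+\eta[k],
\end{equation}
where
\[
\eta[k]:=2\gamma[k](x[k]-z)^TM\epsilon[k]+d[k]^TMd[k].
\]
The series $\sum_k\eta[k]$ converges. Indeed, its first part is a linear combination of entries of the first two series in~\eqref{eq:series}, and $\sum_k\|d[k]\|^2<\infty$. (So it does not matter that $z$ depends on the sample path.)

By hypothesis $z\in\Omega^o$. Take any $\delta>0$ so small that the compact ellipsoid $B=\{x:Q(x)\le2\delta\}$ lies in $\Omega^o$. For every large $K$,
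\[
B+d[k]\subset\Omega\quad\text{and}\quad\sum_{j=K}^k\eta[j]\le\delta\quad\text{for all }k\ge K.
\]
Since $z$ is a limit point, we can choose such a $K$ with $Q(x[K])\le\delta$. If $x[K],\dots,x[k]$ all lie in $B$, then the projection is inactive in steps $K,\dots,k$, and summing~\eqref{eq:Q} gives $Q(x[k+1])\le2\delta$. By induction, $x[k]\in B$ for all $k\ge K$. As $\delta$ can be arbitrarily small, $x[k]\to z$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Comment on the moment condition:}
Zero conditional mean alone would not suffice. Take $n=1$, $\Omega=[-1,1]$, $f_1(t)=t^2$, $\bar g=0$, and $\gamma[k]=1/(k+1)$. Let the $\epsilon[k]$ be independent, equal to $\pm2/\gamma[k]$ with probability $\gamma[k]/2$ each, and zero otherwise. By the second Borel--Cantelli lemma, a.s.\ infinitely many of them are nonzero. Each nonzero error forces $|x[k+1]|=1$, although the only solution is $0$.

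\subsection{Proofs}\label{sec:proofs}
\noindent\textbf{Proof of Lemma~\ref{lem:visit}:}
By~\eqref{eq:normal}, the dilated box $2\Omega$ is a compact neighborhood of $\Omega$. Let $C=1+\max_{2\Omega}|\one^T\nabla f|$, and define two nonnegative continuous functions,
\begin{align*}
W(y)&=f(y)+C\Big(\sum_i|y_i|+|\one^Ty|\Big),\\
D(y)&=c\,\nabla f(y)^TL\nabla f(y)+|\one^Ty| .
\end{align*}
Given $y\in2\Omega$, write $v=\nabla f(y)$, $s_i=\sgn y_i$, and $\sigma=\sgn(\one^Ty)$, with $\sgn0=0$. The function $W$ is convex, and
\[
p=p(y):=v+C(s+\sigma\one)
\]
is a subgradient of $W$ at $y$. We claim that
\begin{gather}
y_i\,p_i(y)\ge0\quad\text{for all }i,\label{eq:sign}\\
p(y)^Th(y)\le-D(y).\label{eq:drift}
\end{gather}
Inequality~\eqref{eq:sign} holds because $y_iv_i\ge0$ and $|y_i|+\sigma y_i\ge0$. For~\eqref{eq:drift}, we bound the two terms in
\[
-p^Th(y)=c\,p^TLv+|\one^Ty|\,\sigma\one^Tp .
\]
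If $s_i>s_j$, then $y_i\ge0\ge y_j$, and so $v_i\ge0\ge v_j$. Hence $s^TLv\ge0$ by~\eqref{eq:L}, and $\one^TL=0$ gives $p^TLv\ge v^TLv$. In the second term we may assume $\sigma\ne0$. Then at least one $s_i$ equals $\sigma$, so
\[
\sigma\one^Tp=\sigma\one^Tv+C\sum_i(1+\sigma s_i)\ge-|\one^Tv|+2C\ge1 .
\]
This proves~\eqref{eq:drift}.

Now let $r[k]=x[k]+d[k]-x[k+1]$ be the part of the step removed by the projection, and put
\[
y[k]=x[k]+\sum_{j\ge k}\gamma[j]\epsilon[j].
\]
The noise cancels from the increments:
\[
y[k+1]-y[k]=\gamma[k]h(x[k])-r[k].
\]
We have $y[k]-x[k]\to0$ by~\eqref{eq:series}. Since $\|x[k+1]-x[k]\|\le\|d[k]\|$, we also have $y[k+1]-x[k]\to0$.

Let $k$ be large, so that $y[k+1]\in2\Omega$, and put $p=p(y[k+1])$. If $r_i[k]>0$, then $x_i[k+1]=\bar x_i>0$. For large $k$ this implies $y_i[k+1]>0$, and so $p_i\ge0$ by~\eqref{eq:sign}. In the same way, $r_i[k]<0$ implies $p_i\le0$. Thus $p^Tr[k]\ge0$, and the subgradient inequality at the \emph{new} point $y[k+1]$ gives
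\begin{align*}
W(y[k+1])-W(y[k])&\le p^T\big(y[k+1]-y[k]\big)\\
&\le\gamma[k]\,p^Th(x[k])\\
&\le\gamma[k]\big(o(1)-D(y[k+1])\big).
\end{align*}
The last line follows from~\eqref{eq:drift}, because $p(\cdot)$ is bounded on $2\Omega$, $h$ is Lipschitz, and $y[k+1]-x[k]\to0$.

Since $W\ge0$ and $\sum_k\gamma[k]=\infty$, this forces $\liminf_kD(y[k])=0$. By compactness, $y[k]$ and $x[k]$ converge along a subsequence to some $z\in\Omega$ with $D(z)=0$. Then $\one^Tz=0$ and, as $\G$ is connected, $\nabla f(z)$ is a multiple of $\one$. Every feasible $x$ therefore satisfies $f(x)\ge f(z)+\nabla f(z)^T(x-z)=f(z)$, so $z$ is a solution.\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:metric}:}
Since $\G$ is connected, $cL+\ell^{-1}\one\one^T$ is positive definite. Let $M$ be its inverse. From $L\one=0$ we get $M\one=(\ell/n)\one$, and then $cML=I-\one\one^T/n$. With $v=\nabla f(x)$, $a=\one^Tv$, and $b=\ell\,\one^Tx$, it follows that
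\[
Mh(x)=-v+\frac{a-b}{n}\,\one .
\]
By~\eqref{eq:normal}, a solution $z$ has $\one^Tz=0$ and $f(z)=0=\min_{\R^n}f$, so $\nabla f(z)=0$. As $f_i'$ is nondecreasing and $\ell$-Lipschitz,
\[
(x_i-z_i)v_i=|x_i-z_i|\,|v_i|\ge v_i^2/\ell .
\]
Summing over $i$ and using $\|v\|^2\ge a^2/n$, we obtain
\[
(x-z)^TMh(x)\le-\frac{a^2-ab+b^2}{n\ell}\le0,
\]
as required.\hfill$\square$

\section{Conclusion}\label{sec:conc}
Almost-sure convergence of the DGP algorithm follows from the sign and drift properties~\eqref{eq:sign}--\eqref{eq:drift} of one convex function, together with the quadratic inequality of Lemma~\ref{lem:metric}. The proof is short because each function has a limited task. The function $W$ is compatible with the projection and has to produce only one optimal limit point, so errors of size $o(\gamma[k])$ do no harm. The function $Q$ has errors that form a convergent series, and it is used only where the projection is inactive.

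Strict feasibility is used twice: to center $W$ at an interior point, and to fit the ellipsoid $B$ inside $\Omega$. The two-load example in~\cite{BB17} shows that the theorem fails if this hypothesis is simply dropped. Simulations of the algorithm and a separate stability result for the associated o.d.e.\ can also be found there.

\end{document}
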